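# Momentum Takes the Square Root of the Tail Exponent of Non-Convex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

High probability bounds for stochastic gradient descent with momentum (SGDM) usually assume uniformly sub-Weibull gradient noise, and they show no gain over SGD. We drop this assumption and require only smooth, possibly non-convex losses whose gradients are bounded at the optimum. The error after $T$ steps is then of order $\log^{\theta}(1/\delta)/T$ with probability $1-\delta$, and the tail exponent $\theta$ is created by the algorithm. We determine it in terms of the condition number $\kappa$. For SGD, the best exponent over all stepsize sequences is exactly $\kappa+1$, and momentum bounded away from one cannot improve it. When the momentum tends to one, the exponent falls to $\Theta(\sqrt\kappa)$ on strongly quasar-convex risks, a non-convex class. This order is optimal, and the separation from SGD also holds non-asymptotically. Under the Polyak-Łojasiewicz condition alone, every momentum schedule has exponent $\Omega(\kappa)$. We also obtain dimension-free generalization bounds of order $F^*/n+1/n^2$.

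## 1 Introduction

Most large learning problems are solved by stochastic gradient methods, and most implementations add Polyak's momentum. With exact gradients, momentum can reduce the cost of optimization from $\kappa$ to $\sqrt\kappa$. With one sample per step, this gain is hard to find. It is absent in the worst case for least squares (Kidambi et al., 2018), and with small stepsizes SGDM follows SGD closely (Wang et al., 2023). Known gains concern lower-order terms of the error or large batches (Ghadimi & Lan, 2012; Garg & Dereziński, 2026).

On the side of convergence, Li & Orabona (2020) analyze SGDM with high probability under sub-Gaussian noise, and Madden et al. (2021) analyze SGD under sub-Weibull noise. Kar et al. (2026) treat SGD with Markovian noise under the Polyak-Łojasiewicz (PL) condition. Our starting point is Anonymous (n.d.), who proves bounds of the form $\mathrm{polylog}(T/\delta)/T$ for SGDM under the PL condition and sub-Weibull noise. Remark 3.2 of that paper asks for a proof that SGDM is better than SGD in non-convex learning. It also suggests that high probability guarantees may make such a proof harder.

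A uniform noise assumption hides the fact that sampling noise grows with the distance to the optimum. This feedback generates heavy tails (Gurbuzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The work closest to ours is Chen et al. (2025). For contractive stochastic approximation with stepsizes $c/t$, they prove Weibull tails with an exponent governed by the worst-case growth of the iterates, and they show that such tails occur. They do not study momentum or optimize over all schedules.

On the side of generalization, Anonymous (n.d.) obtains the rate $F^*/n+1/n^2$ after $n^2$ iterations, provided that $n$ exceeds a multiple of the dimension. Zhu et al. (2024) study such rates through stability, and Lei et al. (2026) prove that SGDM is stable on convex losses. Under heavy-tailed noise, the results of Dang et al. (2025) favor SGD over SGDM.

We show that acceleration survives sampling noise and appears in the power of $\log(1/\delta)$. Our contributions are the following.

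1) On strongly quasar-convex risks, SGDM with momentum $1-\Theta(1/t)$ has tail exponent $O(\sqrt\kappa)$. We give a non-asymptotic bound for every $T$ and $\delta$, and derive generalization bounds from it.

2) No stepsize sequence lets SGD match this. Under the same guarantee in expectation, SGD needs $\kappa^2\exp(c\log^{1/2}(1/\delta))$ steps, whereas SGDM needs $\kappa^2\exp(C\log^{1/4}(1/\delta))$. This holds from a small constant $\delta$ down to $\delta=e^{-\kappa^2}$.

3) Under the PL condition, the best exponent of SGD is exactly $\kappa+1$. A fixed momentum parameter does not lower it.

4) Every method that combines past gradients with prescribed nonnegative weights has exponent $\Omega(\sqrt\kappa)$ on strongly convex risks and $\Omega(\kappa)$ on PL risks.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

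### 2.1 Notations

A *problem* consists of a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, a distribution $Q$ on $\mathcal Z$, and a starting point $x_1$. Its risk is $F(x)=\mathbb E_{z\sim Q}f(x;z)$, with minimum $F^*$ attained at $x^*$.

Let $S$ be a sample of size $n$ from a population $P$. If $Q$ is uniform on $S$, then $F$ is the empirical risk $F_S$ and Algorithm 1 samples with replacement. If $Q=P$ and $T=n$, then $F$ is the population risk $F_P$ and the algorithm makes one pass over $S$.

**Algorithm 1 (SGDM).** The input is a *schedule* of numbers $\eta_t\ge0$ and $\gamma_t\in[0,1)$. Set $m_0=0$. For $t=1,\dots,T$, draw $z_t\sim Q$ independently and update
$$m_t=\gamma_tm_{t-1}+\eta_t\nabla f(x_t;z_t),\qquad x_{t+1}=x_t-m_t .$$

SGD is the case $\gamma_t=0$. As in Anonymous (n.d.), a schedule is deterministic and depends on neither $T$ nor $\delta$. We write
$$\Delta=F(x_1)-F^*,\qquad \sigma^2=\mathbb E\|\nabla f(x^*;z)\|^2,\qquad k=\log(e/\delta).$$

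### 2.2 Assumptions

**Assumption 2.1.** Every $\nabla f(\cdot;z)$ is $L$-Lipschitz. Moreover, $\|\nabla f(x^*;z)\|\le B$ for every $z$ and every minimizer $x^*$ of $F$.

**Remark 2.2.** This is our only condition on the noise. It allows the noise to grow linearly in $\|x-x^*\|$, as it already does for least squares.

**Assumption 2.3 (PL condition).** For all $x$, $\ F(x)-F^*\le\|\nabla F(x)\|^2/(2\mu)$.

**Assumption 2.4 (strong quasar-convexity).** For some $\zeta\in(0,1]$ and all $x$,
$$\langle\nabla F(x),x-x^*\rangle\ge\zeta\Big(F(x)-F^*+\frac\mu2\|x-x^*\|^2\Big).$$

**Remark 2.5.** Assumption 2.4 compares $x$ only with $x^*$ and does not imply convexity. See Hinder et al. (2020) and Wang & Wibisono (2023) for examples from learning. It implies the PL condition with parameter $\zeta^2\mu$. A $\mu$-strongly convex risk satisfies both Assumptions 2.3 and 2.4. Throughout, $\kappa=L/\mu\ge2$.

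**Definition 2.6.** Fix $L$, $\mu$ and a class of problems satisfying Assumption 2.1. A method *attains tail exponent* $\theta$ on this class if there is a constant $C$ with the following property. For every problem in the class, in every dimension, and for all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$F(x_{T+1})-F^*\le C\Big(\Delta+\frac{B^2}{\mu}\Big)\frac{\log^{\theta}(e/\delta)\,\log^C(eT)}{T}.$$

Thus $T$ times the error is sub-Weibull with parameter $\theta$, up to powers of $\log T$. Our upper bounds do not need these powers. Allowing them strengthens the lower bounds.

## 3 Main Results

### 3.1 Learning Bounds with Quasar-Convexity

#### 3.1.1 Convergence Bounds

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.4 hold. There are constants $C_0,C,A$, depending only on $\zeta$, such that the following holds. Let $t_0\ge C_0\kappa^2$ and $\tau=t+t_0$, and run Algorithm 1 with*
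$$\eta_t=\frac{9}{\zeta^2\mu\tau^2},\qquad \gamma_t=\Big(1-\frac1\tau\Big)\Big(1-\frac{3(1+\zeta)}{\zeta\tau}\Big).$$

*(1.) For all $T\ge1$,*
$$\mathbb E F(x_{T+1})-F^*\le A\,\frac{t_0\Delta+B^2/\mu}{T+t_0}.\tag{1}$$

*(2.) For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(x_{T+1})-F^*\le\frac{C\sigma^2k}{\mu(T+t_0)}+C\Big(1+\big(\tfrac k{t_0}\big)^{1/4}\Big)^{C\sqrt\kappa}\Big(\Delta+\frac{\mu B^2}{L^2}\Big)\frac{t_0^2}{(T+t_0)^2}.$$
*In particular, SGDM attains tail exponent $O(\sqrt\kappa)$.*

**Remark 3.2.** The effective stepsize $\eta_t/(1-\gamma_t)$ has the usual order $1/(\mu t)$. The intuition for the gain is as follows. At confidence $1-\delta$, about $k$ early samples can all have curvature $-L$. They push SGD away at rate $L$, while the risk pulls it back at rate $\mu$. SGDM follows a second-order equation, for which the two rates are $\sqrt L$ and $\sqrt\mu$.

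We compare with SGD on two scalar problems. In both, $F(x)-F^*=\mu x^2/2$.

- **(P1)** The loss is $\frac\mu2(x\pm1)^2$ with equal probabilities, and $x_1=0$.
- **(P2)** The loss is $\pm\frac L2x^2$ with probabilities $\frac12(1\pm1/\kappa)$, and $x_1=1$.

**Theorem 3.3.** *For every $A\ge1$ there are $c,C>0$ such that the following holds. Let $t_0\ge\kappa^2\ge8A$, and take any stepsize sequence for which SGD satisfies (1) on (P1) and (P2). If $k\ge Ct_0/\kappa^2$, then on (P2) there is a time*
$$T\ge t_0\Big(1+\big(\tfrac k{t_0}\big)^{1/2}\Big)^{c\kappa}$$
*at which $F(x_{T+1})\ge F(x_1)$ with probability greater than $\delta$.*

**Remark 3.4.** The standard choice $\eta_t=1/(\mu(t+t_0))$ satisfies the hypothesis with an absolute $A$. Take $t_0\asymp\kappa^2$ and $B=0$, and consider the time from which each iterate has error at most $\Delta/2$ with probability $1-\delta$.

| Confidence | SGD, any stepsizes obeying (1) | SGDM |
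|---|---|---|
| $C\le k\le\kappa^2$ | $\ge\kappa^2e^{ck^{1/2}}$ | $\le\kappa^2e^{Ck^{1/4}}$ |
| $k\ge\kappa^2$ | $\ge\kappa^2(ek/\kappa^2)^{c\kappa}$ | $\le\kappa^2(ek/\kappa^2)^{C\sqrt\kappa}$ |

For large $\kappa$, the separation starts at a confidence level that does not depend on $\kappa$.

The comparison concerns the last iterate of the unmodified algorithms, with one schedule serving all confidence levels. If $\delta$ is known in advance, the choice $t_0\gtrsim\kappa^2k$ removes the extra factor in Theorem 3.1 and falls outside Theorem 3.3. We make no claim about projected or clipped methods.

#### 3.1.2 Generalization Bounds

**Theorem 3.5.** *Let $f\ge0$, let Assumption 2.1 hold for $Q=P$, and let $x^*$ minimize $F_P$. Use the schedule of Theorem 3.1 in either of two settings:*

*(1.) one pass with $T=n$, where $F_P$ satisfies Assumption 2.4;*

*(2.) sampling with replacement with any $T\ge n$, where $F_S$ almost surely satisfies Assumption 2.4 about its own minimizer.*

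*Then, with probability at least $1-\delta$,*
$$F_P(x_{T+1})-F_P(x^*)=O\Big(\frac{F_P(x^*)\log(e/\delta)}n+\frac{\log^{C\sqrt\kappa}(e/\delta)}{n^2}\Big).$$
*Here $C$ depends only on $\zeta$. The hidden constant depends only on $L,\mu,\zeta,B,t_0$ and $\|x_1-x^*\|$.*

**Remark 3.6.** Theorem 3.9 of Anonymous (n.d.) has the same rate in $n$ under the weaker PL condition. It requires uniformly sub-Weibull noise, $n\gtrsim\kappa^2d$ and $T\asymp n^2$, none of which is needed here. In one pass each step uses a new example, so the table in Remark 3.4 also separates the sample sizes of SGD and SGDM.

### 3.2 Learning Bounds with the Polyak-Łojasiewicz Condition

**Theorem 3.7.**

*(1.) For each $\varepsilon\in(0,1]$, SGD with $\eta_t=(1+\varepsilon)/(2\mu t)$ attains tail exponent $1+(1+\varepsilon)\kappa$ on the problems satisfying Assumption 2.3.*

*(2.) Suppose a schedule with $\sup_t\gamma_t<1$ attains tail exponent $\theta$ on the problems with $\mu$-strongly convex risk. Then $\theta\ge\kappa+1$. If the class is restricted to nonnegative losses and $\kappa\ge21$, then $\theta\ge1+\kappa/21$.*

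**Remark 3.8.** The infimum of the exponents attainable with momentum bounded away from one is therefore $\kappa+1$. For SGD with stepsizes $c/t$ on contractive problems, this value is essentially contained in Chen et al. (2025). The new points are the PL condition, arbitrary stepsizes and momentum. In particular, the uniform noise assumption in Theorem 3.5 of Anonymous (n.d.) cannot be removed without making the power of $\log(1/\delta)$ grow linearly in $\kappa$.

### 3.3 Lower Bounds for All Momentum Schedules

A *positive linear method* has the form
$$x_{t+1}=x_1-\sum_{s\le t}w_{t,s}\nabla f(x_s;z_s),\qquad w_{t,s}\ge0.\tag{2}$$
The weights are deterministic and may depend on $L$, $\mu$ and $T$. This covers Algorithm 1 with any schedule, Nesterov's momentum, mini-batches and averaged outputs.

**Theorem 3.9.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and every positive linear method, even if only nonnegative losses are allowed.*

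*(1.) Any tail exponent attained on $\mu$-strongly convex risks is at least $c\sqrt\kappa$.*

*(2.) Any tail exponent attained on risks satisfying Assumption 2.3 is at least $c\kappa$.*

**Remark 3.10.** Part (1.) shows that the exponent in Theorem 3.1 has the optimal order. Part (2.) shows that Assumption 2.4 cannot be replaced by the PL condition. In both classes, the best tail exponent has the same order as the number of *exact* gradients needed per halving of the error (Nesterov, 2004; Yue et al., 2023). The proof explains why: a method with exponent $\theta$ can advance through only $O(\theta\log T)$ coordinates of a hard chain function in $T$ steps.

## 4 Conclusions

Without a uniform noise assumption, the tail of the error depends on the algorithm. Momentum tending to one lowers the tail exponent from $\kappa+1$ to $\Theta(\sqrt\kappa)$ on strongly quasar-convex risks, and no stepsize sequence does this for SGD. Under the PL condition alone, the optimal exponent remains $\Theta(\kappa)$. The best constant in front of $\sqrt\kappa$ is open.

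## References

- Anonymous (n.d.). Sharper bounds of non-convex stochastic gradient descent with momentum. Manuscript under review.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Z. Chen, S. T. Maguluri, M. Zubeldia (2025). Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.*
- T. Dang et al. (2025). Algorithmic stability of stochastic gradient descent with momentum under heavy-tailed noise. arXiv:2502.00885.
- S. Gadat, F. Panloup, S. Saadane (2018). Stochastic heavy ball. *Electron. J. Stat.*
- S. Garg, M. Dereziński (2026). Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.
- S. Ghadimi, G. Lan (2012). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*
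- M. Gurbuzbalaban, U. Simsekli, L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
- O. Hinder, A. Sidford, N. Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- L. Hodgkinson, M. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.
- A. Kar et al. (2026). High-probability bounds for SGD under the Polyak-Łojasiewicz condition with Markovian noise. arXiv:2603.14514.
- H. Karimi, J. Nutini, M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- R. Kidambi, P. Netrapalli, P. Jain, S. Kakade (2018). On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*.
- Y. Lei, Z. Wang, X. Yuan (2026). Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.
- X. Li, F. Orabona (2020). A high probability analysis of adaptive SGD with momentum. *ICML Workshop*.
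- L. Madden, E. Dall'Anese, S. Becker (2021). High-probability convergence bounds for non-convex stochastic gradient descent. arXiv:2006.05610.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- S. Smale, D.-X. Zhou (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.*
- J.-K. Wang, A. Wibisono (2023). Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*.
- R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li (2023). The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
- A. Wilson, B. Recht, M. Jordan (2021). A Lyapunov analysis of accelerated methods in optimization. *JMLR*.
- P. Yue, C. Fang, Z. Lin (2023). On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- B. Zhu, S. Li, M. Yi, Y. Liu (2024). Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766.

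## A Summary of Results

The table gives the infimum of the attainable tail exponents.

| Risk | $\sup_t\gamma_t<1$, including SGD | Any momentum schedule |
|---|---|---|
| Strongly convex | $\kappa+1$ | $\Theta(\sqrt\kappa)$ |
| Assumption 2.4 with $\zeta=1$ | $\kappa+1$ | $\Theta(\sqrt\kappa)$ |
| Assumption 2.4 with fixed $\zeta<1$ | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa)$ |
| PL condition | $\kappa+1$ | $\Theta(\kappa)$ |

## B Preliminaries

We divide the losses by $\mu$ and multiply the stepsizes by $\mu$, which leaves the iterates unchanged. **From now on $\mu=1$ and $L=\kappa$.** We write $\tau=\tau_t=t+t_0$, and $\mathbb E_t$ for the expectation given the samples before step $t$. Constants $c,C$ may change from line to line.

### B.1 Auxiliary Lemmas

**Lemma B.1.**

*(a) An $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2L(g-\inf g)$.*

*(b) For smooth $F$, Assumption 2.3 implies $F(x)-F^*\ge\frac12\operatorname{dist}(x,\arg\min F)^2$.*

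*(c) Assumption 2.4 implies $F(x)-F^*\ge\frac\zeta4\|x-x^*\|^2$.*

*Proof.* Part (a) follows from one gradient step with stepsize $1/L$. Part (b) is proved in Karimi et al. (2016, Theorem 2). For (c), the radial derivative of $F$ at distance $s$ from $x^*$ is at least $\zeta s/2$. Integrate this bound. ∎

**Lemma B.2** (Smale & Zhou, 2007, Lemma 2). *Let $X_1,\dots,X_n$ be i.i.d. in a Hilbert space, with $\|X_i\|\le M$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|X_1\|^2\log(2/\delta)}n}.$$

### B.2 Concentration after the Initial Phase

**Lemma B.3.** *For $K\ge1$ and $\varepsilon\in(0,1]$ there is $C_*=C_*(K,\varepsilon)\ge1$ with the following property. Let $p\in[1,2]$ and $k\ge1$. Let $(V_t)_{t\ge t_1}$ be nonnegative and adapted, with $V_{t_1}$ deterministic. Suppose*
$$V_{t+1}\le\Big(1-\frac{p+\varepsilon}\tau\Big)V_t+Y_t+\frac{KR_t^2}{\tau^2},\qquad R_t=\kappa\sqrt{V_t}+r_t,$$
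*where $\mathbb E_tY_t=0$, $|Y_t|\le K\sqrt{V_t}R_t/\tau$, $0\le r_t\le B$ and $\mathbb E_tr_t^2\le\sigma^2$. Suppose also that $\tau_{t_1}\ge C_*\kappa^2k$, and that numbers $b_t>0$ satisfy*
$$b_{t_1}\ge V_{t_1},\qquad b_t\le e^{p/\tau}b_{t+1},\qquad b_t\ge C_*\Big(\frac{k\sigma^2}\tau+\frac{k^2B^2}{\tau^2}\Big).$$
*Then for all $t\ge t_1$ we have $\mathbb E(1+V_t/b_t)^k\le4\cdot2^k$, and hence $\mathbb P(V_t>8eb_t)\le e^{-k}$.*

*Proof.* Here $C$ depends only on $K$. Put
$$N_t=1+\frac{V_t}{b_t},\qquad X=\frac{e^{p/\tau}Y_t}{V_t+b_t},\qquad U=\frac{R_t}{\tau\sqrt{V_t+b_t}}\le\frac\kappa\tau+\frac{r_t}{\tau\sqrt{b_t}}.$$
The hypotheses give $\mathbb E_tX=0$, $|X|\le CU$, $kU\le2$ and $k\,\mathbb E_tU^2\le4/(C_*\tau)$. Since $e^{p/\tau}(1-(p+\varepsilon)/\tau)\le1-\varepsilon/(2\tau)$,
$$\frac{N_{t+1}}{N_t}\le1-\frac\varepsilon{2\tau}\cdot\frac{N_t-1}{N_t}+X+CU^2.$$
The variable $k(X+CU^2)$ is bounded by a constant, so Taylor's formula gives
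$$\mathbb E_te^{k(X+CU^2)}\le1+Ck^2\,\mathbb E_tU^2.$$
For large $C_*$ the right side is at most $e^\nu$, where $\nu=\varepsilon k/(8\tau)\le1$.

It follows that $\mathbb E_tN_{t+1}^k\le e^{-\nu}N_t^k$ when $N_t\ge2$, and $\mathbb E_tN_{t+1}^k\le e^{\nu}N_t^k$ otherwise. Since $e^\nu-e^{-\nu}\le4(1-e^{-\nu})$, in both cases
$$\mathbb E_tN_{t+1}^k\le e^{-\nu}N_t^k+(1-e^{-\nu})\,4\cdot2^k .$$
Induction from $N_{t_1}\le2$ proves the moment bound. Markov's inequality gives the tail bound. ∎

In our applications $b_t$ can vanish only if $B=0$ and $V_{t_1}=0$. In that case $V_t$ remains zero and the conclusions we draw are trivial.

### B.3 Tail Exponents and Growth

For a method (2) and $\ell>0$, define
$$G_1(\ell)=1,\qquad G_{t+1}(\ell)=1+\ell\sum_{s\le t}w_{t,s}G_s(\ell).$$

**Lemma B.4.** *Suppose the method attains tail exponent $\theta$ on problems with strongly convex risk. Then*
$$G_{T+1}(\ell)^2\le T^{\theta-1+o(1)}\tag{3}$$
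*for $\ell=\kappa$. If it attains $\theta$ only for nonnegative losses and $\kappa\ge21$, then (3) holds for $\ell=\kappa/21$.*

*Proof.* It suffices to find a scalar problem with $F(x)=x^2/2$ and $x_1=1$ that has the following property. For every $x>0$, some loss of probability at least $\pi_0>0$ satisfies $f'(x)\le-\ell x$.

Indeed, with probability at least $\pi_0^T$ such a loss is drawn at every step. On that event, induction gives $x_t\ge G_t(\ell)$. Definition 2.6 with $\delta=\pi_0^T/2$ then gives (3).

For $\ell=\kappa$, use (P2). For $\ell=\kappa/21$, take the losses
$$f_j(x)=\frac\ell2x^2(1+\cos\vartheta_j),\qquad \vartheta_j=6\log|x|+\frac{j\pi}2,\qquad j=0,1,2,3,$$
with $f_j(0)=0$. Give each probability $1/(4\ell)$, and give the remaining probability to the zero loss. The mean is $x^2/2$. For $x\ne0$,
$$f_j'=\ell x(1+\cos\vartheta_j-3\sin\vartheta_j),\qquad |f_j''|=\ell\,|1-17\cos\vartheta_j-9\sin\vartheta_j|\le21\ell .$$
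One of the four phases has $\cos\vartheta_j-3\sin\vartheta_j\le-\sqrt5$, which gives the required property. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

Constants depend only on $\zeta$. Assume $x^*=0$ and $F^*=0$. The proof has four parts.

**(1.) One step.** We view SGDM as a discretized damped equation, as in Gadat et al. (2018). Put $h=h_t=3/(\zeta\tau)$ and $v_t=-m_{t-1}/h_{t-1}$, so that $v_1=0$. Write $(x,v)$ and $(x',v')$ for consecutive states. The schedule gives exactly
$$v'=v-ha,\qquad x'=x+hv',\qquad a=(1+\zeta)v+\nabla F(x)+\xi,$$
where $\xi=\nabla f(x;z_t)-\nabla F(x)$.

Take $C_0\ge6/\zeta$, so that $h\le1/(2\kappa^2)$. Set
$$r_t=\|\nabla f(0;z_t)\|,\qquad H=\kappa\|x\|+\sqrt\kappa\|v\|+r_t .$$
Each of $\|\nabla F(x)\|$, $\|\xi\|$, $\|a\|$ and $\sqrt\kappa\|v'\|$ is at most $CH$. Smoothness and direct expansion give, for any $\omega^2\le\kappa$,
$$\begin{aligned}
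F(x')&\le F(x)+h\langle\nabla F(x),v\rangle+Ch^2H^2,\\
\tfrac12\|v'\|^2&\le\tfrac12\|v\|^2-h\langle v,a\rangle+Ch^2H^2,\\
\tfrac{\omega^2}2\|x'\|^2&\le\tfrac{\omega^2}2\|x\|^2+h\omega^2\langle x,v\rangle+Ch^2H^2,\\
\langle x',v'\rangle&\le\langle x,v\rangle+h\big(\|v\|^2-\langle x,a\rangle\big)+Ch^2H^2.
\end{aligned}\tag{4}$$

**(2.) Late times.** We use the standard Lyapunov function $V_t=F(x_t)+\frac12\|x_t+v_t\|^2$ (Wilson et al., 2021). Add the lines of (4) with $\omega=1$. The coefficient of $h$ is
$$-\zeta\|v\|^2-\zeta\langle x,v\rangle-\langle x,\nabla F(x)\rangle-\langle x+v,\xi\rangle\le-\zeta V_t-\langle x+v,\xi\rangle,$$
by Assumption 2.4. Lemma B.1(c) gives $H\le C(\kappa\sqrt{V_t}+r_t)$. Hence the recursion of Lemma B.3 holds with $p=2$, $\varepsilon=1$, $Y_t=-h\langle x+v,\xi\rangle$ and $K=K(\zeta)$.

Let $t_1$ be the least $t\ge1$ with $\tau_t\ge C_*\kappa^2k$. Conditionally on the past at time $t_1$, the lemma applies with
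$$b_t=\frac{C_*k\sigma^2}\tau+\frac{C_*k^2B^2+\tau_{t_1}^2V_{t_1}}{\tau^2}.\tag{5}$$
Take also $C_0\ge C_*$. For $k=1$ we then have $t_1=1$ and $\mathbb EV_t\le8b_t$. Since $V_1\le C\Delta$ and $\sigma\le B$, this proves (1).

**(3.) Early times.** Put
$$y=(k/t_0)^{1/4},\qquad \Psi=\sqrt\kappa\log(1+y),\qquad D=\Delta+B^2/\kappa^2 .$$
Bernoulli's inequality gives $\sqrt\kappa\,y\le e^\Psi$. Therefore $\kappa^2k\le e^{4\Psi}t_0$ and $\tau_{t_1}\le Ce^{4\Psi}t_0$. We claim that, with probability at least $1-e^{-k}$,
$$\tau_t^2V_t\le Ce^{C\Psi}t_0^2D\qquad\text{for all }t\le t_1.\tag{6}$$
This is clear if $t_1=1$, so assume $t_1>1$.

We use a second energy, whose weights depend on time and on the confidence level:
$$\omega_t=\sqrt\kappa\min\{1,(k/\tau)^{1/4}\},\qquad Z_t=F(x_t)+\frac12\|v_t\|^2+\frac{\omega_t^2}2\Big(\|x_t\|^2+\frac{B^2}{\kappa^2}\Big).$$
The sequence $\omega_t$ is nonincreasing, and $c\le\omega_t\le\min\{\sqrt\kappa,e^\Psi\}$ for $t\le t_1$. On this range,
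$$V_t\le CZ_t,\qquad Z_1\le Ce^{2\Psi}D,\qquad H\le C(\kappa/\omega_t)\sqrt{Z_t}.$$

Add the first three lines of (4) with $\omega=\omega_t$. The terms $\langle\nabla F(x),v\rangle$ cancel, and $\omega_t^2\langle x,v\rangle\le\omega_tZ_t$. We obtain
$$Z_{t+1}\le Z_t\exp\Big(\frac{C\omega_t}\tau+Cs_t^2+X_t\Big),\qquad s_t=\frac\kappa{\omega_t\tau},\qquad X_t=-\frac{h\langle v,\xi\rangle}{Z_t},$$
with $X_t=0$ if $Z_t=0$. Here $\mathbb E_tX_t=0$ and $|X_t|\le Cs_t$.

The deterministic terms satisfy
$$\sum_{t<t_1}s_t^2\le\frac{C\kappa^2}{t_0}\le C,\qquad \sum_t\frac{\omega_t}\tau\le\sqrt\kappa\int_{t_0}^\infty\min\{1,(k/u)^{1/4}\}\frac{du}u\le C\Psi .$$
For the last inequality, the integral equals $4y$ if $y\le1$ and $4(1+\log y)$ otherwise.

For steps with $\tau\le k$ we have $s_t=\omega_t/\tau$, so their $|X_t|$ sum to at most $C\Psi$. For the remaining steps,
$$k\sum_{\tau>k}s_t^2=\kappa\sqrt k\sum_{\tau>k}\tau^{-3/2}\le\frac{3\kappa\sqrt k}{\sqrt{\max\{k,t_0\}}}=3\kappa\min\{1,y^2\}\le C\Psi^2 .$$
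By the maximal Azuma-Hoeffding inequality, all partial sums of these $X_t$ are at most $C\Psi$, except with probability $e^{-k}$. This proves (6).

**(4.) Conclusion.** If $T+1\le t_1$, the theorem follows from (6). Otherwise insert (6) into (5), and note that $k^2B^2\le e^{8\Psi}t_0^2D$. Lemma B.3 gives
$$F(x_{T+1})\le V_{T+1}\le\frac{Ck\sigma^2}{T+t_0}+\frac{Ce^{C\Psi}t_0^2D}{(T+t_0)^2}.$$
The total failure probability is at most $2e^{-k}<\delta$. Restoring $\mu$ gives the statement. ∎

### C.2 Proof of Theorem 3.3

Constants depend only on $A$.

**(1.) The steps cannot be too large.** On (P1), the second moments $e_t=\mathbb Ex_t^2$ satisfy
$$e_{t+1}=(1-\eta_t)^2e_t+\eta_t^2\le\frac{2A}{t+t_0}.$$
In particular, $\eta_t\le1/2$. Fix an integer $m\ge1$ and let $s=\sum_{m<t\le2m}\eta_t$. Summing $\eta_t^2\le e_{t+1}-e_t+2\eta_te_t$ gives
$$\frac{s^2}m\le\sum_{m<t\le2m}\eta_t^2\le\frac{2A}m(1+2s).$$
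Consequently,
$$\sum_{m<t\le2m}\eta_t\le5A,\qquad \sum_{t>m}\eta_t^2\le\frac{44A^2}m,\tag{7}$$
where the second bound follows by summing over dyadic blocks.

**(2.) The steps cannot be too small.** On (P2), put $u_t=\kappa\eta_t$. Then $x_{T+1}$ is a product of independent factors $1\mp u_t$. For $m\ge4At_0$, the guarantee (1) gives
$$\prod_{t\le m}\Big(1-\frac{2u_t}\kappa+u_t^2\Big)\le\frac{At_0}m\le1 .$$
For $u\ge0$, Taylor's formula gives $1-2u/\kappa+u^2\ge(1+u)^{-2/\kappa}$. We also have
$$1-2u/\kappa+u^2\ge(1-2/\kappa^2)(1+u^2/2)\ge e^{-4/\kappa^2}(1+u^2)^{1/2}.$$
Hence
$$\sum_{t\le m}\log(1+u_t)\ge\frac\kappa2\log\frac m{At_0},\qquad \prod_{t\le m}(1+u_t^2)\le e^{8m/\kappa^2}.\tag{8}$$

**(3.) A change of measure.** Let $\beta\in[2/\kappa,1]$, and set
$$\Gamma=\frac{\beta\kappa}2\log\frac m{At_0}\ge1,\qquad J=\Big\lfloor\frac{\Gamma-1}{10A}\Big\rfloor,\qquad T=2^Jm\ge t_0\,2^{\Gamma/(10A)} .$$
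Let $\mathbb P_\beta$ give the concave loss probability $(1+\beta)/2$ in the first $m$ steps, and leave the later steps unchanged. By (7), (8) and $\log(1+\beta u)\ge\beta\log(1+u)$,
$$\mathbb E_\beta x_{T+1}=\prod_{t\le m}(1+\beta u_t)\prod_{m<t\le T}(1-\eta_t)\ge e^{\Gamma-10AJ}>2 .$$
The same estimates and $m\ge\kappa^2$ give
$$\frac{\mathbb E_\beta x_{T+1}^2}{(\mathbb E_\beta x_{T+1})^2}\le\prod_{t\le m}(1+u_t^2)\prod_{t>m}(1+4u_t^2)\le e^{Cm/\kappa^2}.$$
By the Paley-Zygmund inequality, $\mathbb P_\beta(x_{T+1}\ge1)\ge\frac14e^{-Cm/\kappa^2}$. Moreover,
$$\mathbb E\Big(\frac{d\mathbb P_\beta}{d\mathbb P}\Big)^2=\Big(1+\frac{(\beta+1/\kappa)^2}{1-\kappa^{-2}}\Big)^m\le e^{6\beta^2m}.$$
Since $\beta^2m\ge m/\kappa^2\ge1$, the Cauchy-Schwarz inequality yields
$$\mathbb P(x_{T+1}\ge1)\ge e^{-C_1\beta^2m}$$
for a constant $C_1$.

**(4.) Choice of parameters.** Let $m_0=\lceil4At_0\rceil$ and $y=k/(2C_1m_0)$.

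- If $y\le1$, take $m=m_0$ and $\beta=\sqrt y$. The hypothesis on $k$ ensures $\beta\ge2/\kappa$.
- If $y>1$, take $m=\lfloor y\rfloor m_0$ and $\beta=1$.

In both cases $\Gamma\ge c\kappa\log(1+\sqrt{k/t_0})$. Also $\mathbb P(x_{T+1}\ge1)\ge e^{-k/2}>\delta$, because $k>2$. ∎

### C.3 Proof of Theorem 3.5

Let $\sigma^2$ refer to $P$. Lemma B.1(a) gives $\sigma^2\le2\kappa F_P(x^*)$. Part (1.) is therefore Theorem 3.1 with $Q=P$.

For part (2.), let $x_S$ minimize $F_S$. Assumption 2.4 for $F_S$, evaluated at $x^*$, gives
$$\|x_S-x^*\|\le\frac2\zeta\|\nabla F_S(x^*)\|\le\frac{2B}\zeta .$$
Thus the parameters $\Delta$ and $B$ of the empirical problem are $O(1)$.

Apply Lemma B.2 to $\nabla f(x^*;z)$ and to $\|\nabla f(x^*;z)\|^2$. With probability at least $1-2\delta/3$,
$$\|x_S-x^*\|^2=O\Big(\frac{\sigma^2k}n+\frac{k^2}{n^2}\Big),\qquad \frac1n\sum_{z\in S}\|\nabla f(x^*;z)\|^2=O\Big(\sigma^2+\frac kn\Big).$$
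By smoothness, the variance parameter of the empirical problem is then $O(\sigma^2+k^2/n)$.

Condition on $S$ and apply Theorem 3.1 with $\delta/3$. Together with Lemma B.1(c), it gives
$$\|x_{T+1}-x_S\|^2=O\Big(\frac{\sigma^2k}n+\frac{k^{C\sqrt\kappa}}{n^2}\Big).$$
The result follows from $F_P(x)-F_P(x^*)\le\frac\kappa2\|x-x^*\|^2$. ∎

### C.4 Proof of Theorem 3.7

**(1.) Upper bound.** Take $t_0=0$, and let constants depend on $\kappa$ and $\varepsilon$. Put $V_t=F(x_t)-F^*$, and let $d_t$ be the distance from $x_t$ to the set of minimizers. The stochastic gradient $g_t$ satisfies $\|g_t\|\le\kappa d_t+B$. Smoothness and the PL condition give
$$V_{t+1}\le\Big(1-\frac{1+\varepsilon}t\Big)V_t-\eta_t\langle\nabla F(x_t),g_t-\nabla F(x_t)\rangle+\frac\kappa2\eta_t^2\|g_t\|^2 .$$
By Lemma B.1(a) and (b), this is the recursion of Lemma B.3 with $p=1$, $r_t=\sigma=B$ and $K=K(\kappa)$.

For early times we use a pathwise bound, as in Chen et al. (2025). Since
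$$d_{t+1}+B/\kappa\le(1+\kappa\eta_t)(d_t+B/\kappa),$$
we have $V_t\le C(\Delta+B^2)t^{(1+\varepsilon)\kappa}$. Hence, up to time $t_1=\lceil C_*\kappa^2k\rceil$,
$$tV_t\le C(\Delta+B^2)k^{1+(1+\varepsilon)\kappa}.$$
For later times, apply Lemma B.3 conditionally with $b_t=(2C_*kB^2+t_1V_{t_1})/t$.

**(2.) Lower bound.** Let $\bar\gamma=\sup_t\gamma_t<1$. Some stepsize is positive, since otherwise the method never moves. Define
$$\Sigma_T(\lambda)=\sum_{j\le T}\eta_j\sum_{t=j}^T\lambda^{t-j}\gamma_{j+1}\cdots\gamma_t .$$
At $\lambda=1$, each inner sum is at least one. Therefore
$$|\Sigma_T(\lambda)-\Sigma_T(1)|\le\Sigma_T(1)\sum_{i\ge0}\bar\gamma^i|\lambda^i-1|,\tag{9}$$
and the last series tends to zero as $\lambda\to1$.

*The total step is at least $(\frac12-o(1))\log T$.* Integrating the assumed tail bound on (P1) gives
$$\mathbb Ex_{T+1}^2=\sum_{s\le T}\eta_s^2\big(y^{s}_{T+1}\big)^2\le T^{-1+o(1)}.\tag{10}$$
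Here $y=y^s$ is the response to a unit impulse at step $s$:
$$y_s=0,\qquad y_{s+1}=1,\qquad y_{t+1}=y_t+\gamma_t(y_t-y_{t-1})-\eta_ty_t\quad(t>s).$$
The term $s=T$ in (10) shows that $\eta_T\to0$.

Fix $0<\varepsilon<1-\bar\gamma$. Choose $s$ such that $\eta_s>0$ and $\eta_t\le\varepsilon(1-\bar\gamma/(1-\varepsilon))$ for all $t>s$. If only finitely many stepsizes are positive, take the last one. The ratios $\rho_t=1-y_{t+1}/y_t$ satisfy $\rho_{s+1}\le\eta_{s+1}$ and
$$\rho_t=\gamma_t\frac{\rho_{t-1}}{1-\rho_{t-1}}+\eta_t\qquad(t>s+1).$$
By induction, $\rho_t\le\varepsilon$ and $y_t>0$. The positive parts satisfy $\rho_t^+\le\gamma_t\rho_{t-1}^+/(1-\varepsilon)+\eta_t$. Thus
$$-\log y_{T+1}\le\frac1{1-\varepsilon}\,\Sigma_T\Big(\frac1{1-\varepsilon}\Big).$$
By (10), $y_{T+1}\le T^{-1/2+o(1)}$. Using (9) and letting $\varepsilon\to0$, we obtain
$$\liminf_{T\to\infty}\frac{\Sigma_T(1)}{\log T}\ge\frac12 .\tag{11}$$

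*This forces growth.* The ratios $u_t=G_{t+1}(\ell)/G_t(\ell)-1\ge0$ satisfy
$$u_t=\gamma_t\frac{u_{t-1}}{1+u_{t-1}}+\ell\eta_t,\qquad u_0=0,$$
so $u_t\to0$. For all large $t$ we therefore have $u_t\ge(1-\varepsilon)\gamma_tu_{t-1}+\ell\eta_t$ and $\log(1+u_t)\ge(1-\varepsilon)u_t$. It follows that
$$\log G_{T+1}(\ell)\ge(1-\varepsilon)\,\ell\,\Sigma_T(1-\varepsilon)-O(1).$$
By (9) and (11), $G_{T+1}(\ell)^2\ge T^{\ell-o(1)}$. Lemma B.4 now gives $\theta\ge1+\ell$, with $\ell=\kappa$ in general and $\ell=\kappa/21$ for nonnegative losses. ∎

### C.5 Proof of Theorem 3.9

Let $\ell=\kappa/21$. Write $x^{(i)}$ for the coordinates of $x\in\mathbb R^d$, and put
$$W(x)=\max\Big\{1,\ \max_i2^i|x^{(i)}|\Big\}.$$

**(1.) A limit on the speed of the method.** Let $q\in[3/4,1)$. Suppose that for every $d$ the class contains a noise-free problem $f=F\ge0$, with $x_1=0$, such that:

- (i) $2^i|\partial_iF(x)|\le\ell W(x)$ for all $x$ and $i$;
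- (ii) $F(x)-F^*\ge cq^{2d}$ whenever $|x^{(d)}|\le q^d/2$;
- (iii) $\Delta$ is bounded independently of $d$.

We claim that every attained exponent satisfies $\theta-1\ge c/(1-q)$, with an absolute constant $c$.

By (2) and (i),
$$W(x_{t+1})\le1+\ell\sum_{s\le t}w_{t,s}W(x_s).$$
Hence $W(x_{T+1})\le G:=G_{T+1}(\ell)$. Choose $d=\lceil\log(2G)/\log(3/2)\rceil$. Then $|x_{T+1}^{(d)}|\le2^{-d}G\le q^d/2$.

By (ii) and Lemma B.4, the error is at least
$$cG^{-C(1-q)}\ge T^{-C(1-q)(\theta-1)/2-o(1)}.$$
The run is deterministic, so Definition 2.6 and (iii) bound the same error by $T^{-1+o(1)}$. This proves the claim.

**(2.) Strongly convex risks.** We use the quadratic chain of Nesterov (2004). Let $\lambda=\ell/5$, and let $q\in(0,1)$ solve $\lambda(1-q)^2=q$. Then $1-q\le\lambda^{-1/2}$, so $q\ge3/4$ for large $\kappa$. With the convention $x^{(0)}=1$, define
$$F(x)=\frac12\|x\|^2+\frac\lambda2\Big[\sum_{i=1}^d\big(x^{(i)}-x^{(i-1)}\big)^2+(1-q)\big(x^{(d)}\big)^2\Big].$$
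This function is $1$-strongly convex and $(1+4\lambda)$-smooth. Its minimizer is $(q^i)_{i\le d}$, which gives (ii). We have $\Delta\le\lambda/2$, which gives (iii). Finally,
$$2^i|\partial_iF|\le(1+\tfrac92\lambda)W\le\ell W,$$
which is (i). Therefore $\theta\ge c\sqrt\kappa$.

**(3.) PL risks.** The next function combines the gates of Carmon et al. (2020) with the geometric scaling of Yue et al. (2023). Fix smooth nondecreasing functions $\psi$ and $\varphi$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\varphi(-2)=0$ and $\varphi'\le4$, with $\varphi'=4$ on $[-1,5]$ and $\varphi'=0$ outside $[-2,6]$.

For $q\in[3/4,1)$, put $\alpha_0=4$ and $\alpha_i=x^{(i)}/q^i$, and define
$$\Phi(x)=\sum_{i=1}^dq^{2i}\Big[\frac{\alpha_i^2}2-\psi(\alpha_{i-1})\varphi(\alpha_i)\Big].$$
Its partial derivatives are
$$\partial_i\Phi=q^i\big[\alpha_i-\psi(\alpha_{i-1})\varphi'(\alpha_i)-q^2\psi'(\alpha_i)\varphi(\alpha_{i+1})\big],$$
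where the last term is absent for $i=d$.

The Hessian is tridiagonal with bounded entries, so $\Phi$ is $C_1$-smooth for an absolute constant $C_1$. Both $\psi(s)$ and $\psi'(s)$ are at most $C|s|$. After enlarging $C_1$, this also gives $2^i|\partial_i\Phi|\le C_1W$.

Let $x^*=(4q^i)_{i\le d}$. Let $j$ be the first index with $\alpha_j<2$, and set $j=d+1$ if there is none. There are three cases for an index $i\le d$.

- If $i<j$, then $|\partial_i\Phi|=q^i|\alpha_i-\varphi'(\alpha_i)|\ge q^i|\alpha_i-4|$.
- If $i=j$, then $\partial_j\Phi\le q^j(\alpha_j-\varphi'(\alpha_j))\le-\frac15q^j|\alpha_j-4|\le-\frac25q^j$.
- If $i>j$, then $q^i|\alpha_i-4|\le|\partial_i\Phi|+Cq^i$.

Square and sum these bounds. The second case controls $\sum_{i>j}q^{2i}\le q^{2j}/(1-q)$, so
$$\|x-x^*\|^2\le\frac C{1-q}\|\nabla\Phi(x)\|^2 .$$
Since $\Phi$ is coercive, $x^*$ is its unique minimizer. Smoothness then gives
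$$\Phi(x)-\Phi(x^*)\le\frac C{1-q}\|\nabla\Phi(x)\|^2 .$$

Now take $F=(\ell/C_1)(\Phi-\Phi(x^*))$ and $q=1-C_2/\kappa$. For a large absolute constant $C_2$ and large $\kappa$, this function is nonnegative, $\kappa$-smooth and PL with parameter $1$, and it satisfies (i).

If $|x^{(d)}|\le q^d/2$, then $j\le d$ and $\|\nabla\Phi(x)\|\ge\frac25q^d$. Lemma B.1(a) gives (ii). Property (iii) follows from smoothness and $\|x^*\|^2\le16/(1-q)$. Therefore $\theta\ge c\kappa$. ∎
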